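# Near-Lossless Rounding over Multiple Matroids with a Bipartite Overlap Graph

Claude

*Autonomous unpublished manuscript*

The natural linear relaxation of $k$-matroid intersection is exact for $k=2$, but its integrality gap grows linearly with $k$. We identify the structure responsible for this failure. Given a feasible point $x$ on the ground set $N$, say that two matroids *$\delta$-overlap* if they have maximal chains of flats whose layers form at least $\delta x(N)$ disjoint pairs, each sharing $x$-mass at least $\delta$. For partition matroids, this means that many pairs of vertices have large codegree.

We prove that for every $k$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. If the graph of $\delta$-overlapping pairs of matroids is bipartite, then for all weights $c\in[0,1]^N$ some common independent set has weight at least $c\cdot x-\varepsilon x(N)$. No non-bipartite graph gives such a guarantee. In particular, the Frankl–Rödl–Pippenger theorem on fractional matchings of small codegree remains true under one additional, arbitrary matroid constraint, provided the fractional matching satisfies that constraint. These are existence results, and we make no claim about running time.

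Key words: matroid intersection; integrality gap; hypergraph matching

MSC Subject Classification: Primary: 05B35, 90C27; Secondary: 05C65, 05D15

---

**Introduction.** We compare the $k$-matroid intersection problem with its linear relaxation. Let $M_1,\dots,M_k$ be matroids on a finite set $N$, let $P(M_i)$ be the convex hull of the independent sets of $M_i$, and let $c$ be a weight vector. Given
$$x\in P(M_1)\cap\dots\cap P(M_k),$$
we ask when some common independent set has weight close to $c\cdot x$.

We use standard matroid terminology (see [17]). We write $r$ for rank, $\mathrm{cl}$ for closure, and $r(X\mid Y)=r(X\cup Y)-r(Y)$. A set $X$ is a *separator* of $M$ if $M=M|X\oplus M\backslash X$. The *$x$-mass* of $X$ is $x(X)=\sum_{g\in X}x_g$, and we assume that $x(N)>0$. For real $s$, let $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

**Previous Results** For $k=2$ nothing is lost, by Edmonds' theorem [4]. For larger $k$, Lee, Sviridenko and Vondrák [10] obtained a $(k-1+\varepsilon)$-approximation. Their exchange properties carry arguments for partition matroids over to general matroids. In their analysis, two of the matroids are handled together by alternating paths, and each further matroid adds one to the ratio.

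After improvements in [18, 5, 19], Hajiaghayi and Mittal [7] showed that the best ratio obtainable with polynomially many oracle calls is $(1/4+o(1))k$. The integrality gap is $2$ for $k=3$ [11]. In general it is at most $k-1+1/k$, and it is at least $k-1$ when $k-1$ is a prime power (see [3]). So an analogue of Edmonds' theorem for $k\ge3$ needs a structural hypothesis.

For hypergraph matching, and hence for partition matroids, such hypotheses are classical. The theorem of Frankl, Rödl and Pippenger [6, 14], in Kahn's fractional form [8], says that a fractional matching with small codegrees can be rounded with almost no loss. The closest predecessor of our work is the theorem of Kahn and Kayll [9], stated for covers. It permits large codegrees, provided that triples of vertices have small degree and a condition involving the matching polytope holds. Chakraborti, Christoph, Hunter, Montgomery and Petrov [2] solved a problem of this type on three partition matroids: every equi-$n$-square has an almost full transversal. These results concern explicit hypergraphs.

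Near-lossless theorems involving an arbitrary matroid are known for particular configurations. The main example is Pokrovskiy's asymptotic form of Rota's basis conjecture [15], strengthened in [12].

**Our Results and Techniques** An ordered base $(b_1,\dots,b_r)$ of a matroid partitions the non-loops into the *layers*
$$\mathrm{cl}(b_1,\dots,b_j)\setminus \mathrm{cl}(b_1,\dots,b_{j-1}),\qquad j=1,\dots,r.$$
We call this partition a *layering*. Two matroids *$\delta$-overlap* with respect to $x$ if they have layerings containing at least $\delta x(N)$ disjoint pairs of layers, each pair sharing $x$-mass at least $\delta$. Here a pair has one layer from each layering, and "disjoint" means that no layer is used twice. The *$\delta$-overlap graph* has vertex set $[k]$ and joins $i$ to $j$ if $M_i$ and $M_j$ $\delta$-overlap.

The layers of a unit-capacity partition matroid are its parts, so in that case the shared masses are the usual codegrees. The definition is also meaningful for connected matroids of large rank (Lemma 4.1).

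Our main result (Theorem 3.1) is that if $\delta=\delta(k,\varepsilon)$ is small enough and the $\delta$-overlap graph is bipartite, then for every $c\in[0,1]^N$ some common independent set $S$ satisfies
$$c(S)\ \ge\ c\cdot x-\varepsilon x(N).$$
Bipartite graphs are exactly the graphs with this property (Proposition 5.1). Thus a family of pairwise non-overlapping matroids can take the place of either matroid in Edmonds' theorem, up to the additive error. For $k=2$ the hypothesis is void. For $k=3$ it suffices that one pair does not overlap, whatever the third matroid is.

It follows that one arbitrary matroid constraint can be added to the Frankl–Rödl–Pippenger theorem (Corollary 4.1). This gives a common generalization of the qualitative forms of the theorems in [2] and [15] (Corollary 4.2).

The proof contracts one element at a time and tracks a regularized dual of the relaxation. If a contraction is expensive, the change in the dual solution exposes either an overlap or a *cut* of bounded size. Bipartiteness lets us decompose this change into cuts whose slack is an integer. The hard case is that every element is obstructed only through the joint action of several matroids. We handle it with a new spanning property of non-overlapping matroids (Lemma 2.1), which combines many such obstructions into one inexpensive simplification of the instance.

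Several ingredients have precedents. Splitting a matroid along tight sets is the refinement step of [11]. A regularized potential with inexpensive commitments is used in [7]. The charging of small cuts is in the spirit of [1].

In §1 we collect elementary facts, and in §2 we prove the spanning property. In §3 we describe and analyze the rounding procedure. Applications are in §4, and §5 shows that bipartiteness is necessary.

## 1. Some Useful Properties of Matroids.

To *split* $M$ along $X$ is to replace it by $M|X\oplus M/X$. Splitting along all members of a chain gives the direct sum of the minors between consecutive members. To *erase* $X$ is to turn its elements into loops. A *refinement* of $M$ is the result of a sequence of these operations.

Refining creates no new independent set. A separator remains a separator, and its rank does not increase. Note also that a layering of a direct sum is a union of layerings of the summands.

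**Lemma 1.1** *If $M'$ is a refinement of $M$, then the layers of any layering of $M'$ lie in distinct layers of some layering of $M$.*

Proof. It suffices to consider one operation. An ordered base of $M|X\oplus M/X$ can be reordered so that its elements in $X$ come first, without changing its layers. It is then an ordered base of $M$, and each of its layers lies in the corresponding layer of $M$. After an erasure, extend the ordered base to one of $M$. □

For $z\in P(M)$, let $\sigma(X)=r(X)-z(X)$, and call $X$ *tight* if $\sigma(X)=0$. The function $\sigma$ is non-negative, and $\sigma(X)=\sigma(X\cap B)+\sigma(X\setminus B)$ for every separator $B$. For $U$ disjoint from $X$, let
$$\mathrm{ex}(U\mid X)=\max_{Y\subseteq U}\,\bigl(z(Y)-r(Y\mid X)\bigr).$$

**Lemma 1.2** *(i) The restriction of $z$ to $U$ can be decreased by a total of $\mathrm{ex}(U\mid X)$ so as to lie in $P((M/X)|U)$.*

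*(ii) If $X,U_1,\dots,U_m$ are disjoint, then $\sum_j\mathrm{ex}(U_j\mid X)\le\sigma(X)$.*

*In particular, after a split along $X$, feasibility of $z$ can be restored by a total decrease of at most $\sigma(X)$.*

Proof. Part (i) is the formula for the largest subvector of a given vector in a matroid polytope [4]. For (ii), take maximizers $Y_j$ and let $Y$ be their union. The sum is at most $z(Y)-r(Y\mid X)$. This is at most $\sigma(X)$, because $r(X\cup Y)\ge z(X)+z(Y)$. □

We treat the $k$ matroids as a single one. The members of $V=N\times[k]$ are called *sites*, and $(g,i)$ is a site of the element $g$ with *index* $i$. A *system* is a matroid on $V$ in which every set $N\times\{i\}$ is a separator. The restriction to this set, viewed as a matroid on $N$, is the *$i$-th matroid* of the system. For $y\in\mathbb R^N$ and $U\subseteq V$, we write $y(U)=\sum_{(g,i)\in U}y_g$.

## 2. A New Spanning Property of Matroids.

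Suppose that, in some of the matroids, many elements are robustly spanned by sets of bounded rank. We show that few sites suffice to span, in all of those matroids at once, a set of large rank in a further matroid. The only alternative is an overlap. It is essential that the rank in (i) below does not depend on $\nu$.

**Lemma 2.1** *For positive integers $k,\ell$ and $\eta,\zeta,\nu\in(0,1)$, there is $\alpha>0$ with the following property. Consider a system whose matroids have rank at most $\rho$, and a vector $y$ such that $y/2$ lies in all their polytopes. Let $I\subseteq[k]$, $t\in[k]\setminus I$, and $E\subseteq N$ with $y(E)\ge\zeta\rho$. Suppose that every $e\in E$ has a set $F_e\subseteq V$ of rank at most $\ell$ such that $F_e\setminus D$ spans $\{e\}\times I$ whenever $y(D)\le\eta$. Then at least one of the following holds.*

*(i) For some set $Y$ of at most $\nu\rho$ sites, the set $\{e\in E:\{e\}\times I\subseteq\mathrm{cl}(Y)\}$ has rank at least $\zeta\rho/16$ in the $t$-th matroid.*

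*(ii) For some $i\in I$, the $i$-th and $t$-th matroids have layerings with at least $\alpha\rho$ disjoint pairs of layers, each sharing $y$-mass at least $\alpha$.*

Proof. Assume that (i) fails. Set
$$\lambda=\frac{\ln(8\ell)}{\eta},\qquad H=\frac{4\ell}{\nu},\qquad q=\frac{\zeta}{64k\ell\lambda H}.$$

*A pool of sites.* In each of $\ell$ rounds, pick every site $(g,i)$ independently with probability $1-\exp(-\lambda y_g)$. Fix $e\in E$. As long as the picked sites of $F_e$ do not span $\{e\}\times I$, the sites of $F_e$ outside their closure have mass more than $\eta$. The next round then increases their rank, except with probability at most $1/(8\ell)$. So they finally span $\{e\}\times I$ with probability at least $7/8$.

The expected number of picked sites is at most $2k\ell\lambda\rho$. By Markov's inequality, there are $\Omega\subseteq V$ and $E_1\subseteq E$ with
$$|\Omega|\le4k\ell\lambda\rho,\qquad y(E_1)\ge\zeta\rho/2,$$
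such that each $e\in E_1$ has a set $\Omega_e\subseteq\Omega$ of at most $\ell$ sites spanning $\{e\}\times I$.

*A stable background.* Choose $Y_0\subseteq V$ to minimize $\sum_{e\in E_1}y_e\,r(\Omega_e\mid Y_0)+H|Y_0|$. Comparison with the empty set gives $|Y_0|\le2\ell\rho/H=\nu\rho/2$.

Say that $X$ *disturbs* $e$ if $r(\Omega_e\mid Y_0\cup X)<r(\Omega_e\mid Y_0)$. By the choice of $Y_0$, the elements disturbed by $X$ have mass at most $H|X|$.

Let $Q_e\subseteq\Omega_e$ be minimal such that $Y_0\cup Q_e$ spans $\{e\}\times I$. The sites of $Q_e$ have indices in $I$ and are independent after contracting $Y_0$. Each of them disturbs $e$, so
$$y(\{e\in E_1:v\in Q_e\})\le H\quad\text{for every site }v.\tag{1}$$

*A chain in the $t$-th matroid.* For $X\subseteq\Omega$, let $Z(X)$ be the closure of $\{e\in E_1:Q_e\subseteq X\}$ in the $t$-th matroid. Since (i) fails, $y(Z(X))\le\zeta\rho/8$ whenever $|X|\le\nu\rho/2$.

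Give the sites of $\Omega$ independent uniform arrival times in $[0,1]$, and let $X_s$ be the set that has arrived by time $s$. Call $e\in E_1$ *regular* if $X_q\setminus Q_e$ does not disturb $e$ and $e\notin Z(X_q\setminus Q_e)$. With probability at least $1/2$,
$$|X_q|\le2q|\Omega|\le\zeta\rho/(8H)\le\nu\rho/2.$$
In that event the regular elements have mass at least $\zeta\rho/4$. So their expected mass is at least $\zeta\rho/8$.

Condition on the arrival times outside $Q_e$, and suppose that $e$ is regular. For each $Q\subseteq Q_e$, the truth value of the statement $e\in Z((X_s\setminus Q_e)\cup Q)$ changes at most once as $s$ grows. Divide $(0,q)$ into $2^\ell+1$ equal open intervals. In one of them, none of these truth values changes.

With probability at least $q'=(q/(2^\ell+1))^\ell$, all of $Q_e$ arrives in that interval. Then $e$ is outside $Z(X_s)$ at the start of the interval and inside it at the end. By the choice of the interval, it enters at the arrival of some site $v(e)\in Q_e$.

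*A chain in the other matroids.* Independently, put $X_q$ in a new uniformly random order. Call $e$ *caught* if it is regular, the event just described occurs, and $v(e)$ comes last among $Q_e$ in the new order. The expected mass of the caught elements is at least $\alpha_0\rho$, where $\alpha_0=\zeta q'/(8\ell)$. Fix an outcome attaining this.

Build an ordered base of the system greedily, scanning $Y_0$, then $X_q$ in the new order, and then the remaining sites. Let $e$ be caught, and let $v=v(e)$ have index $i$. We claim that $(e,i)$ lies in the layer of $v$. It is spanned once $v$ has been scanned. By minimality of $Q_e$, the site $v$ is spanned by $Y_0$, $Q_e-v$ and $(e,i)$. So if $(e,i)$ were spanned earlier, we would have $v\in\mathrm{cl}(Y_0\cup(X_q-v))$. This is impossible, because $X_q\setminus Q_e$ does not disturb $e$.

Finally, refine the chain of flats $Z(X_s)$ to a layering of the $t$-th matroid. It has at most $\rho$ layers, and all caught elements in one layer have the same site $v(e)$. The layers containing caught mass at least $\alpha_0/2$ together contain caught mass at least $\alpha_0\rho/2$. By (1), they involve at least $\alpha_0\rho/(2H)$ different sites. At least a $1/k$ fraction of these sites have the same index. Hence (ii) holds with $\alpha=\alpha_0/(2kH)$. □

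## 3. Rounding Procedure.

Fix $k$ and $\varepsilon$, with $1/\varepsilon$ an integer. We use the constants
$$L=\frac{4k}{\varepsilon},\qquad \eta=\frac{\varepsilon}{1000k},\qquad \Lambda=\frac k\eta,\qquad \gamma=\frac{\eta}{2L},$$
$$R=\frac{4k}{\gamma\varepsilon^2},\qquad \gamma'=\frac{\varepsilon}{8R},\qquad \beta=\tau=\frac{\varepsilon}{20k^2\Lambda^2R}.$$
The number $\delta$ is chosen last, small enough for Lemmas 3.4 and 3.7. Suppose that the $\delta$-overlap graph is bipartite. A bipartition of $[k]$ divides the sites into two *sides*.

We make two reductions. First, replace the instance by a direct sum of many copies. This creates no new overlap, and a good solution for the sum restricts to a good solution in some copy. So we may assume that $x(N)\ge2/\delta$.

Second, truncate each matroid to rank at most $\rho=\lceil x(N)\rceil$. The point $x$ remains feasible. In a layering of a truncation, all layers but the last belong to one layering of the original matroid. The truncated matroids form the *initial system*, and Lemma 1.1 gives the following.

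> (∗) In any refinement of the initial system, layerings of two matroids on the same side have fewer than $2\delta\rho$ disjoint pairs of layers sharing $x$-mass at least $\delta$.

### 3.1 The potential.

A *state* consists of a refinement $\mathcal M$ of the initial system and a partition of $V$ into separators of $\mathcal M$, called *regions*. One region is the *core*, and the others are *blocks*. We maintain two conditions on every block:

- its rank is at most $2R$;
- each element has either no site in it, or exactly one site on each side.

Initially the core is all of $V$.

Let $\gamma_v=\gamma$ for sites in the core and $\gamma_v=\gamma'$ for sites in blocks, and put $p_v(t)=t+\gamma_vt^2$. We also write $\gamma_B$ and $p_B$ for a region $B$. For $g\in N$, define
$$\psi_g(t)=\tau x_g\,\varphi\bigl((c_g-t)_+/\tau\bigr),\qquad\text{where }\varphi(s)=\exp(s)-1-s.$$
This function is convex, differentiable and non-increasing, and it vanishes for $t\ge1$. For $a\in\mathbb R_+^V$, let $a[g]$ be the sum of $a$ over the sites of $g$. The *potential* of the state is $G=\min_{a\ge0}\Phi(a)$, where
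$$\Phi(a)=\max_{z\in P(\mathcal M)}\sum_v z_v\,p_v(a_v)+\sum_g\psi_g(a[g]).$$
For $a\in[0,1]^V$, the greedy algorithm shows that the maximum equals
$$\sum_{\text{regions }B}\ \int_0^1p_B'(t)\,r(B\cap\{a\ge t\})\,dt.\tag{2}$$

**Lemma 3.1** *There is a minimizer $a\in[0,1]^V$ whose level sets $\{a\ge t\}$, $0<t\le1$, are flats. Put $y_g=-\psi_g'(a[g])$, and put $z_v=y_g/p_v'(a_v)$ for each site $v$ of $g$. Then $z\in P(\mathcal M)$, and these level sets are tight for $z$.*

Proof. Replacing $a$ by $\min(a,1)$ does not increase $\Phi$, so a minimizer exists in $[0,1]^V$. Replacing its level sets by their closures leaves (2) unchanged and does not increase any $\psi_g$.

By the optimality conditions, some maximizer $z^*$ in the definition of $\Phi(a)$ satisfies $z^*_vp_v'(a_v)\ge y_g$, with equality when $a_v>0$. Hence $z\le z^*$, and $z$ is also a maximizer. Comparison with (2) gives tightness. □

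We *normalize* the state by splitting along the level sets of $a$. This creates no loops and keeps $z$ feasible. The optimality conditions still hold, so $G,a,y,z$ are unchanged. Every set $\{a=\omega\}$ is now a separator, and $T=\{a>0\}$ is a tight separator. From now on the state is normalized, and $\sigma$ and $\mathrm{ex}$ refer to $z$.

The definitions give, for each site $v$ of $g$,
$$z_v\le y_g\le(1+2\gamma_v)z_v\le2z_v,\qquad y_g\le \exp(1/\tau)\,x_g,\qquad \psi_g(a[g])\le\tau y_g.$$
If $y_g>0$, then $a[g]<c_g$ and no site of $g$ is a loop.

Let $\Delta_g(s)=\psi_g(a[g]+s)-\psi_g(a[g])+y_gs$, which is non-negative by convexity. For $s\ge0$ we have $\Delta_g(s)\ge y_g(s-\tau)$. For $s<0$ we have $-\psi'_g(a[g]+s)\ge y_g(1+|s|/\tau)$, and so $\Delta_g(s)\ge y_gs^2/(2\tau)$. In both cases,
$$\Delta_g(s)\ \ge\ y_g\,(s_++\Lambda s_--\Lambda^2\tau).\tag{3}$$

Let $\mathcal M'$ be a refinement of $\mathcal M$ with the same regions, and let $\Phi'$ be its objective. For $a'\in[0,1]^V$ and $u=a'-a$, direct expansion gives
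$$\Phi'(a')-G=\Bigl[\max_{z'\in P(\mathcal M')}z'\cdot p(a')-z\cdot p(a')\Bigr]+\sum_v\gamma_vz_vu_v^2+\sum_g\Delta_g(u[g]).\tag{4}$$

**Lemma 3.2** *(i) Initially $G\ge c\cdot x-\tau\rho$. In every state, $G\le2y(N)$.*

*(ii) If a total decrease of $\mu$ makes $z$ feasible for $\mathcal M'$, then passing to $\mathcal M'$ lowers $G$ by at most $2\mu$.*

*(iii) Turning a separator $B$ inside the core into a block lowers $G$ by at most $\gamma r(B)$.*

Proof. For the first claim of (i), use $x$ in the maximum, together with $\psi_g(t)\ge x_g(c_g-t-\tau)$. For the second, use $z_vp_v(a_v)\le y_ga_v$ and $\psi_g(a[g])\le\tau y_g$. Part (ii) follows from (4), since $p_v\le2$ on $[0,1]$. Part (iii) follows from (2). □

The losses in (iii) total at most $\gamma k\rho$, because the rank of the core never increases. The *cost* of an operation will mean the decrease in $G$ apart from these losses.

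For $C\subseteq V$, let $\mathrm{cr}(C)=r(V)-r(V\setminus C)$. This function is supermodular and additive over separators. For $C\subseteq T$ we have $\mathrm{cr}(C)=z(C)-\sigma(T\setminus C)\le z(C)$.

### 3.2 The effect of one contraction.

Let $y_e>0$. To *contract* $e$, split along its $k$ sites and erase them. Let $a'$ be a minimizer from Lemma 3.1 for the resulting state. It equals $1$ on the sites of $e$. Put $u=a'-a$ and, for $0<\theta\le1$,
$$F_\theta=\{u\ge\theta\},\qquad C_\theta=\{u\le-\theta\}\subseteq T,\qquad \Sigma=\int_0^1\bigl(\sigma(F_\theta)+\sigma(T\setminus C_\theta)\bigr)\,d\theta.$$
All ranks below refer to $\mathcal M$, before the contraction.

**Lemma 3.3** *The cost of contracting $e$ satisfies*
$$0\ \le\ \mathrm{cost}(e)\ \le\ k(1+\gamma)-\Sigma-\sum_v\gamma_vz_vu_v^2-\sum_g\Delta_g(u[g]).\tag{5}$$
*The set $F_\theta$ contains no loop, and together with the loops it forms a flat. The set $V\setminus C_\theta$ is a flat.*

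Proof. The cost is non-negative because the polytope shrinks. Every level set of $a'$ contains the sites of $e$. So, by (2), the bracket in (4) is at least
$$\int_0^1\sigma(\{a'\ge t\})\,dt-k(1+\gamma).$$
Decompose $\sigma$ over the separators $\{a=\omega\}$. On each of them, substitute $t=\omega+\theta$ for $t>\omega$ and $t=\omega-\theta$ for $t<\omega$. The separators with $\omega>0$ are tight, so the integral becomes $\Sigma$. This proves (5).

Loops have $a_v=1$ and so lie outside $F_\theta$. The level sets of $a'$ are flats of $\mathcal M$, and the remaining claims follow by considering each separator $\{a=\omega\}$ in turn. □

Each of the three subtracted terms in (5) is at most $2k$. Choose $\theta_0\in[\beta,2\beta]$ with $\sigma(F_{\theta_0})\le2k/\beta$. Let $U_e$ be the union of $F_{\theta_0}$, $C_{\theta_0}$ and all blocks that meet them. Sites outside $U_e$ have $|u_v|<2\beta$. Let $X_e$ be the set of elements having two sites of $U_e$ on the same side.

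If $y(X_e)>\beta$, we may *discard* $U_e$: split along $F_{\theta_0}\subseteq V\setminus C_{\theta_0}$, and then erase $U_e$.

**Lemma 3.4** *If $\delta$ is small enough, any sequence of refinements of the initial system includes at most $k^2\delta\rho$ discards, and their total cost is at most $\varepsilon\rho$.*

Proof. Let $L_1=4k/(\gamma'\beta^2)$ and $L_2=(2R+1)L_1$. By (5),
$$r(F_{\theta_0})+\mathrm{cr}(C_{\theta_0})\le\sigma(F_{\theta_0})+z(F_{\theta_0}\cup C_{\theta_0})\le L_1.$$
By Lemma 3.3, every block that meets these sets contributes at least one to the left-hand side. The split therefore makes $U_e$ a separator of rank at most $L_2$, and it creates no loops. Also $z(U_e)\le L_2$. By Lemmas 1.2 and 3.2, the discard costs at most $4L_2$.

Take a layering of the summand $U_e$ just before it is erased. Two of its layers, belonging to different matroids on the same side, share elements of $y$-mass at least $\beta/L_2^2$. These elements have $x$-mass at least $\exp(-1/\tau)\beta/L_2^2\ge\delta$.

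Imagine leaving each discarded summand in place, and applying later operations only to the other sites. The result is a refinement of the initial system, and all these pairs of layers occur in one layering of it. By (∗), there are at most $k^2\delta\rho$ of them. It now suffices that $4L_2k^2\delta\le\varepsilon$. □

### 3.3 Cuts.

A *cut* $K=(F,C)$ consists of a set $F$ of sites on a specified side and a set $C\subseteq T$ on the other side, both inside one region $B$. Let $T'$ be the part of $T$ on the side of $C$. Let $\mu$ be the $y$-mass of the elements having a site in $F$ and a site in $C$. Define
$$\sigma(K)=\sigma(F)+\sigma(T'\setminus C),\qquad \mathrm{sur}(K)=y(F)-\mu,\qquad \mathrm{leak}(K)=y(C)-\mu,$$
$$h(K)=r(F)-\mathrm{cr}(C),\qquad \kappa(K)=\sigma(K)+\mathrm{sur}(K)+\Lambda\,\mathrm{leak}(K).$$
The *mass* of $K$ is $y(F)+y(C)$. The number $h(K)$ is an integer, and it equals $\sigma(K)+z(F)-z(C)$. Hence
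$$\bigl|\,h(K)-\sigma(K)-\mathrm{sur}(K)+\mathrm{leak}(K)\,\bigr|\ \le\ 2\gamma_B\,\bigl(y(F)+y(C)\bigr).\tag{6}$$

**Lemma 3.5** *Suppose that $y_e>0$, $y(X_e)\le\beta$ and $\mathrm{cost}(e)>c_e+5k\varepsilon$. Then there is a cut $K=(F,C)$ such that $F$ contains $d\ge1$ sites of $e$, the set $C$ contains none, and $\kappa(K)<d-\varepsilon$. If $K$ lies in the core, its mass is at most $R$.*

Proof. For $\theta\in[\varepsilon,1]$, consider the cuts obtained by restricting $F_\theta$ to one side and $C_\theta$ to the other, inside a region that contains a site of $e$. There are at most $2k$ of them for each $\theta$. No site of $e$ lies in $C_\theta$. By (5), the core sites with $|u_v|\ge\varepsilon$ have $y$-mass at most $R$.

Suppose that none of these cuts is as required. Let $\mathcal K$ be the integral, over $\theta\in[\varepsilon,1]$, of the sum of their values of $\kappa$. A site $v$ of $e$ lies in $F_\theta$ for all $\theta\le1-a_v$. Therefore
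$$\mathcal K\ \ge\ k-a[e]-3k\varepsilon.$$

We next bound $\mathcal K$ from above. The $\sigma$-terms contribute at most $\Sigma$. Let $Z$ be the set of elements having a site in one of these cuts. A block has $y$-mass at most $4R$, so $y(Z)\le4kR$. The elements of $X_e$ contribute at most $k\Lambda\beta$ in total to the sur and leak terms.

Now let $g\in Z\setminus X_e$. It has at most one site of $U_e$ on each side. If it has two, they lie in the same region. Indeed, a block containing one of them lies inside $U_e$ and contains a site of $g$ on the other side.

Let $s_1,s_2$ be the values of $u$ at these sites, using $0$ for a missing site, and let $s=s_1+s_2$. At level $\theta\ge\varepsilon$, the contributions of $g$ to sur and to leak are, respectively, $y_g$ times
$$\mathbf 1[s_1\ge\theta,\ s_2>-\theta]+\mathbf 1[s_2\ge\theta,\ s_1>-\theta]$$
and
$$\mathbf 1[s_1\le-\theta,\ s_2<\theta]+\mathbf 1[s_2\le-\theta,\ s_1<\theta].$$
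These integrate to at most $s_+$ and $s_-$. Since $|s-u[g]|\le2k\beta$, inequality (3) bounds the total contribution of $g$ by $\Delta_g(u[g])+y_g(2k\Lambda\beta+\Lambda^2\tau)$.

By the choice of $\beta$ and $\tau$, we obtain $\mathcal K\le\Sigma+\sum_g\Delta_g(u[g])+\varepsilon$. Now (5) gives
$$\mathrm{cost}(e)\le a[e]+k\gamma+3k\varepsilon+\varepsilon\le c_e+5k\varepsilon,$$
a contradiction. □

Call a site of $F\cup C$ *unpaired* unless its element has exactly one site in $F$ and exactly one in $C$. Counting element by element, the unpaired sites have $y$-mass at most $3(\mathrm{sur}(K)+\mathrm{leak}(K))$.

To *detach* $K$, split along $F\cup(T'\setminus C)$, which makes $F$ and $C$ separators. Then erase the unpaired sites, and make the remaining sites of $F\cup C$ a new block. By Lemmas 1.2 and 3.2, this costs at most $6(\sigma(K)+\mathrm{sur}(K)+\mathrm{leak}(K))$.

We measure progress by
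$$\Pi=r(\text{core})+\sum_{\text{blocks }B}(r(B)-1)_+.$$
This is initially at most $k\rho$, and none of our operations increases it.

**Lemma 3.6** *Let $K$ be a cut given by Lemma 3.5.*

*(i) If $K$ lies in a block, then detaching it costs at most $18\varepsilon$ and decreases $\Pi$.*

*(ii) If $K$ lies in the core and has mass more than $L$, then detaching it costs at most $6k$ and lowers the rank of the core by at least $k/\varepsilon$.*

*In both cases the conditions on blocks are preserved.*

Proof. (i) In a block $B$ we have $d=1$, and the right-hand side of (6) is at most $\varepsilon$. Hence $h(K)<1$, and so $h(K)\le0$ by integrality. Since $\mathrm{leak}(K)\le1/\Lambda\le\varepsilon$, inequality (6) gives $\sigma(K)+\mathrm{sur}(K)\le2\varepsilon$. This proves the bound on the cost.

The two resulting blocks have total rank at most $r(B)$. One site of $e$ in $B$ lies in $F$, the other lies outside $F\cup C$, and neither is a loop. So $r(B)\ge2$, and each resulting block has rank less than $r(B)$. Thus $\Pi$ decreases.

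(ii) The cost is at most $6\kappa(K)\le6k$. The core loses rank $r(F)+\mathrm{cr}(C)$, which differs from $z(F)+z(C)$ by at most $\sigma(K)\le k$. This rank is therefore at least $L/2-k\ge k/\varepsilon$, and at most $R+k\le2R$. □

### 3.4 Many small cuts.

A small cut in the core with $d\ge2$ may have $h(K)\ge1$, and then we cannot afford to detach it. We show that many such cuts can be handled together at low cost.

**Lemma 3.7** *Let $\delta$ be small enough. Suppose that $y(N)\ge\varepsilon\rho$, and that every $e$ with $y_e>0$ has a cut as in Lemma 3.5 that lies in the core and has mass at most $L$. Then we can refine the system and create blocks so that the rank of the core decreases, at a cost of at most $\varepsilon$ per unit of decrease.*

Proof. *Minimal obstacles.* For a cut $K=(F,C)$ and a set $A$ of indices on the side of $F$, let
$$h_{e,A}(K)=r(F\mid\{e\}\times A)-\mathrm{cr}(C).$$
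Call $(K,A)$ an *obstacle* for $e$ if $K$ lies in the core, has mass at most $L$, and satisfies
$$r(F)\le2L,\qquad \mathrm{leak}(K)\le(k+1-|A|)\eta,\qquad h_{e,A}(K)<0.$$
The given cut is an obstacle, with $A$ the set of indices of the sites of $e$ in $F$. Indeed, $\kappa(K)<k$ bounds its rank and its leak, and (6) gives $h(K)<d$.

For each $e$, choose an obstacle with $|A|$ minimum. By (6) we have $h(K)\ge-(k+2)\eta>-1$, so $A\ne\emptyset$. Fix $t\in A$ and let $I=A-t$. Minimality has two consequences.

(a) If $y(D)\le\eta$, then $F\setminus D$ spans $\{e\}\times A$. For if it failed to span $(e,i)$, then $((F\setminus D,C),A-i)$ would be an obstacle.

(b) Let $K'=(F',C')$ with $F'\subseteq F$, $C'\subseteq C$ and $\mathrm{leak}(K')\le\mathrm{leak}(K)+\eta$. Then $h_{e,I}(K')\ge0\ge h_{e,I}(K)$.

Put $\zeta=\varepsilon2^{-k}$. The elements of some set $E$ with $y(E)\ge\zeta\rho$ have the same set $A$, and we use the same $t$ for all of them. Apply Lemma 2.1 with $\ell=2L$ and
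$$\nu=\eta\zeta2^{-b-5},\qquad\text{where } b=\lceil8kL^2/\eta^2\rceil.$$
Since $y\le\exp(1/\tau)x$, its second alternative contradicts (∗) when $\delta\le\exp(-1/\tau)\alpha/2$.

So there are a set $Y$ of at most $\nu\rho$ sites and $n\ge\zeta\rho/16$ elements $e_j\in E$, independent in the $t$-th matroid, with $\{e_j\}\times I\subseteq\mathrm{cl}(Y)$. Let $K_j=(F_j,C_j)$ be their chosen cuts.

*Making the cuts nearly disjoint.* Let $n_g$ be the number of these cuts that contain a site of $g$, so that $\sum_gy_gn_g\le Ln$. Keep each cut independently with probability $\pi\in\{2^{-1},\dots,2^{-b}\}$. Let $m$ be the number of cuts kept, and let $D$ be the set of elements having sites in at least two kept cuts. Then
$$\mathbb E\,y(D)\le\sum_gy_g\min\{1,(\pi n_g)^2\},\qquad \sum_\pi\frac{\min\{1,(\pi n_g)^2\}}{\pi}\le4n_g.$$
So for some $\pi$ we have $\mathbb E\,y(D)\le4L\pi n/b$. For this $\pi$, some outcome satisfies $m-b\,y(D)/(8L)\ge\pi n/2$. Number the cuts kept in that outcome $1,\dots,m$. We have
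$$m\ge1,\qquad |Y|\le\eta m,\qquad kL\,y(D)\le\eta^2m.$$

*Every union is nearly tight.* For $J\subseteq[m]$, let $K_J=(F_J,C_J)$ be the coordinatewise union of the cuts $K_j$, $j\in J$. For $j\in J$, let $K'_j$ be the intersection of $K_j$ with the union of the earlier cuts indexed by $J$. Since $r$ is submodular, $\mathrm{cr}$ is supermodular, and $Y$ spans each $\{e_j\}\times I$,
$$h(K_J)\le|Y|+\sum_{j\in J}\bigl(h_{e_j,I}(K_j)-h_{e_j,I}(K_j')\bigr).\tag{7}$$

The difference $\mathrm{leak}(K'_j)-\mathrm{leak}(K_j)$ is at most the mass of those elements of $D$ that have a site in $F_j$ belonging to no earlier cut of $J$. These masses sum to at most $k\,y(D)$. By (b), all but at most $k\,y(D)/\eta$ terms of the sum in (7) are non-positive. Each remaining term is at most $\mathrm{cr}(C_j)\le L$. Hence $h(K_J)\le2\eta m$.

Also $\mathrm{leak}(K_J)\le k\eta m+k\,y(D)\le(k+1)\eta m$. So (6) yields
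$$\sigma(K_J)+\mathrm{sur}(K_J)\le(k+4)\eta m\qquad\text{for every }J\subseteq[m].\tag{8}$$

*Creating blocks.* Let $W_j$ consist of the sites in $F_j\cup C_j$ whose elements are outside $D$. These sets are disjoint. Put
$$X_J=(T'\setminus C_{[m]})\cup\bigcup_{j\in J}W_j,\qquad \xi=11k\eta.$$
The set $X_J$ is obtained from $F_J\cup(T'\setminus C_{[m]\setminus J})$ by removing sites of elements of $D$. Applying (8) to $J$ and to its complement gives $\sigma(X_J)\le\xi m$ for every $J$.

Start with $J=\emptyset$. While $|J|<m/2$, add an index $j\notin J$ with $\mathrm{ex}(W_j\mid X_J)\le2\xi$. Such an index exists by Lemma 1.2(ii). Split along the resulting chain of sets $X_J$, and let $J$ now denote the final index set. Each $W_j$, $j\in J$, has become a separator. Erase from it the sites that are unpaired in $K_j$.

By Lemma 1.2, the split requires a decrease in $z$ of at most $3\xi m$. The erased sites are also unpaired in $K_J$, so they have mass at most $3\xi m$. We obtain a feasible vector $z'$ after a total decrease of at most $6\xi m$, and the cost is at most $12\xi m$.

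Let $W=\bigcup_{j\in J}W_j$. By (a), the set $F_J$ spans the independent sites $(e_j,t)$, $j\in J$. Together with (8), this gives $z(W)\ge m/2-\xi m$, and so $z'(W)\ge m/2-7\xi m$. The new rank of $W$ is at most
$$r(X_J)-r(X_\emptyset)\le z(W)+\xi m\le z'(W)+7\xi m.$$
Each $W_j$ has $z'$-mass at most $L$. Hence those of new rank more than $2L$ have total $z'$-mass at most $7\xi m$.

Make all the other sets $W_j$, $j\in J$, into blocks. They satisfy both conditions on blocks, and their total rank is at least $m/2-14\xi m\ge m/4$. The cost per unit of rank is at most $48\xi\le\varepsilon$. □

### 3.5 The procedure.

The operations are combined in Figure 1.

> Start with the initial state and $S=\emptyset$, and repeat the following.
>
> 1. Choose $a,y,z$ as in Lemma 3.1, and normalize. If $y(N)<\varepsilon\rho$, output $S$.
> 2. Otherwise perform the first applicable operation, where $e$ ranges over the elements with $y_e>0$.
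>    - (a) If some $e$ has $\mathrm{cost}(e)\le c_e+5k\varepsilon$, contract $e$ and add it to $S$.
>    - (b) If some $e$ has $y(X_e)>\beta$, discard $U_e$.
>    - (c) If some $e$ has a cut covered by Lemma 3.6, detach that cut.
>    - (d) Apply Lemma 3.7.

Figure 1: The rounding procedure

**Theorem 3.1** *For every $k$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Let $M_1,\dots,M_k$ be matroids on $N$, and let $x\in\bigcap_iP(M_i)$ have a bipartite $\delta$-overlap graph. Then for every $c\in[0,1]^N$ there is a common independent set $S$ with*
$$c(S)\ \ge\ c\cdot x-\varepsilon x(N).$$

Proof. Run the procedure. If (a), (b) and (c) do not apply, Lemma 3.5 shows that the hypothesis of Lemma 3.7 holds.

Throughout, the union of $S\times[k]$ with any independent set of the current system is independent in the initial system. Hence $S$ is a common independent set and $|S|\le\rho$.

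Operation (a) occurs at most $\rho$ times, and Lemma 3.4 bounds the number of discards. Every other operation decreases $\Pi$ or the rank of the core. So the procedure terminates, and then $G\le2\varepsilon\rho$.

The total decrease in $G$ is at most the sum of the following amounts:

- $c(S)+5k\varepsilon\rho$ for contractions;
- $\varepsilon\rho$ for discards;
- $18k\varepsilon\rho$ for cuts inside blocks;
- $6k\varepsilon\rho$ for the operations of Lemmas 3.6(ii) and 3.7, which cost at most $6\varepsilon$ per unit of rank removed from the core;
- $\gamma k\rho$ for the losses in Lemma 3.2(iii).

Initially $G\ge c\cdot x-\tau\rho$. Therefore $c(S)\ge c\cdot x-34k\varepsilon\rho\ge c\cdot x-68k\varepsilon x(N)$. Rescaling $\varepsilon$ completes the proof. □

## 4. Applications.

We begin with two ways to verify that matroids do not overlap. The second applies to connected matroids on the same ground set.

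**Lemma 4.1** *Two matroids do not $\delta$-overlap in either of the following cases.*

*(i) Every connected component of one shares $x$-mass less than $\delta$ with every connected component of the other.*

*(ii) They are the graphic matroids of two graphs with at most $Cx(N)$ vertices each, and every vertex star of one graph shares $x$-mass less than $\delta/s^2$ with every vertex star of the other, where $s=\lceil4C/\delta\rceil$.*

Proof. For (i), every layer lies in one component. For (ii), a layer consists of the edges between the two trees joined by the next edge of the ordered base. In each graph, at most $Cx(N)/s\le\delta x(N)/4$ of these steps join two trees that both have at least $s$ vertices. Every other layer is covered by fewer than $s$ stars, and two layers of that kind share mass less than $\delta$. □

**Corollary 4.1** *For $k\ge2$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Let $x$ be a fractional matching of a $k$-uniform hypergraph with edge set $N$, in which the edges through any two vertices have $x$-mass less than $\delta$. Let $M$ be any matroid on $N$ with $x\in P(M)$, and let $c\in[0,1]^N$. Then some matching $S$ is independent in $M$ and satisfies $c(S)\ge c\cdot x-\varepsilon x(N)$.*

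Proof. Color the vertices at random with $q=\lceil k^2/\varepsilon\rceil$ colors. For some coloring, the edges with a repeated color have mass at most $\varepsilon x(N)/2$. Delete these edges.

Each color defines a partition matroid. Its parts are the stars of the vertices of that color, together with singletons for the edges missing that color. By Lemma 4.1(i), no two of these matroids overlap. So every edge of the overlap graph is incident with $M$, and the graph is bipartite. Apply Theorem 3.1 with $q+1$ matroids and error $\varepsilon/2$. □

**Corollary 4.2** *Let $\varepsilon>0$, and let $n$ be sufficiently large in terms of $\varepsilon$. Let $M$ be a matroid on the cells of an $n\times n$ array, and suppose that the cells can be partitioned into $n$ independent sets. Then there are $n$ disjoint independent sets, each with at most one cell in every row and every column, that together cover at least $(1-\varepsilon)n^2$ cells.*

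Proof. For each cell and each $j\in[n]$, form a hyperedge with three vertices: the cell, the pair (its row, $j$), and the pair (its column, $j$). The vector $x\equiv1/n$ is a fractional matching of mass $n^2$, with codegrees at most $1/n$. It lies in the polytope of the direct sum of $n$ copies of $M$, one for each $j$. Apply Corollary 4.1 with unit weights. □

If $M$ is the partition matroid given by the symbols of an equi-$n$-square, this is the qualitative form of the main theorem of [2]. That theorem answered a question of Pokrovskiy and Sudakov [16]. If the rows are bases of $M$ and the column condition is ignored, we recover the qualitative form of the theorem of [15]. We do not improve the error terms of either paper.

## 5. Tightness of the hypothesis.

Theorem 3.1 does not extend to any other overlap graph, even for partition matroids.

**Proposition 5.1** *Let $\Gamma$ be a non-bipartite graph on $[k]$, and let $\delta>0$. There are $k$ partition matroids and a feasible point $x$ whose $\delta$-overlap graph is a subgraph of $\Gamma$, such that every common independent set has size at most $(1-1/k)x(N)$.*

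Proof. Take an odd cycle of $\Gamma$, of length $\ell\le k$. Replace each of its edges by $D>1/\delta$ parallel edges, and let $N$ be the resulting edge set. For a vertex $i$ of the cycle, let $M_i$ allow at most one edge at $i$ and impose no other condition. Let the remaining matroids be free.

The point $x\equiv1/(2D)$ is feasible and has mass $\ell/2$. By Lemma 4.1(i), only neighbors on the cycle can overlap. A common independent set is a matching, so its size is at most $(\ell-1)/2$. □

It is also not enough to define overlap through flats of bounded rank. Take many disjoint copies of this example, and replace each matroid by its union with the uniform matroid of rank $s$ (see [13]). The optimum increases by at most $ks$, so the gap persists. Yet every flat of rank less than $s$ is now independent, and its mass tends to zero as $D$ grows. The obstruction becomes visible only after contraction, which layerings take into account.

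We do not know whether $\delta$ can be taken polynomial in $\varepsilon$ for fixed $k$. We also do not know whether pairwise non-overlapping matroids admit a rounding that nearly preserves the multilinear extension of an arbitrary submodular objective.
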